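# Likelihood Ratio Prediction Intervals for Autoregressions with Arbitrary Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of prices, demand, and other quantities are often made from an autoregression without knowing whether the series is stable, has unit roots, or grows explosively. For a Gaussian autoregression with an intercept, the likelihood ratio (LR) prediction method gives the one-step Student $t$ interval of ordinary regression. We consider $n$ observations of a scalar series of order $p$ that starts from zero and has an intercept of at most $n$ error standard deviations. We show that the coverage error is at most $Cp^5(\log n)^2/n$, where $C$ is an absolute constant and the autoregressive coefficients are unrestricted.

For fixed order and dimension, the error tends to zero uniformly over two classes. The first consists of scalar series with arbitrary roots whose standardized intercept and coefficient-weighted initial values have size $\exp\{o(\sqrt n)\}$. The second consists of vector series with arbitrary initial values whose roots have modulus at most $1+o(n^{-1/2})$. Both thresholds are sharp, in that coverage can tend to zero beyond them. For scalar series in these classes with iid errors having a bounded density and a finite fourth moment, a residual bootstrap that holds the lagged values fixed is uniformly asymptotically correct.

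## 1 Introduction

### 1.1 Background

We consider the $k$-dimensional autoregression
$$
Y_t=\mu+A_1Y_{t-1}+\dots+A_pY_{t-p}+\varepsilon_t,\qquad t=1,\dots,n+1. \tag{1}
$$
The initial values $Y_{1-p},\dots,Y_0$ are observed and nonrandom. Except in Section 4, the errors are iid $\mathrm{Norm}(0,\Sigma)$ with $\Sigma$ nonsingular. All parameters are unknown. Write $y_t$ for the first coordinate of $Y_t$, and put $\sigma^2=\Sigma_{11}$ and $d=kp$. When $k=1$, we write $\beta_j$ for $A_j$.

The *roots* $\rho_1,\dots,\rho_d$ of the model are defined by
$$
\varphi(z)\equiv\det\Big(I-\sum_{j=1}^pA_jz^j\Big)=\prod_{i=1}^d(1-\rho_iz).
$$
A root is stable, unit, or explosive according as its modulus is below, equal to, or above one.

The data are $Y_1,\dots,Y_n$, with $n\ge d+k+1$, and the predictand is $y_{n+1}$. We assess a prediction interval by its unconditional coverage probability, denoted by CP. Because the type of each root is unknown, we want CP to be near its nominal level uniformly over the parameters.

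### 1.2 Related Literature

Tian, Nordman, and Meeker (2021) construct prediction intervals by giving the predictand one parameter of its own and inverting the resulting LR test. They obtain exact coverage when the LR statistic is pivotal, and asymptotically correct bootstrap coverage for regular iid models. They leave time series as a topic for future research.

For stationary series, higher-order prediction limits are given by Barndorff-Nielsen and Cox (1996) and Vidoni (2004). Bootstrap intervals are studied by Thombs and Schucany (1990) and Pan and Politis (2016). Fuller and Hasza (1981) justify the regression formula for the prediction variance in stationary and certain nonstationary autoregressions.

The closest earlier work is Nielsen and Whitby (2015). They study the one-step statistic of Chow (1960), which is the square of the statistic used here. Under normal errors, they obtain its chi-square limit with stable, unit, and explosive roots, and show that successive statistics are asymptotically independent. Their results are limits at a fixed parameter value and a fixed order.

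Related work concerns the coefficients. Anderson (1959) and Lai and Wei (1983) study least squares with explosive roots. Phillips and Magdalinos (2013) show that least squares can be inconsistent in vector models with a repeated explosive root. Sarkar and Rakhlin (2019) give finite-sample estimation bounds whose constants depend on the system. Mikusheva (2007) and Andrews, Li, and Zheng (2026) give uniformly valid confidence intervals in models with stable or unit roots. We know of no earlier finite-sample coverage bound for the LR prediction interval that is uniform over all coefficients.

### 1.3 Motivations

Neither argument of Tian, Nordman, and Meeker (2021) applies to (1). The regressors depend on the errors, so the usual proof of pivotality fails. With an explosive root, estimation error is as large as the future error, however long the series is. Near a unit root, the distribution of the estimator changes abruptly, and the usual bootstrap does not estimate it consistently (Basawa et al., 1991).

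Limits at fixed parameters do not settle the question. In Section 5, the coverage tends to zero along a sequence of bivariate models with distinct roots and zero initial values. Our main result is that this cannot happen for a scalar series started from zero with a moderate intercept. For fixed order, the coverage error is then of order $1/n$, up to logarithmic factors, whatever the number, multiplicity, or size of the explosive roots.

### 1.4 Overview

Section 2 derives the LR interval. Section 3 gives the finite-sample coverage bound. Section 4 treats non-normal errors. Section 5 gives matching lower bounds, and Section 6 concludes. All proofs are in Section A of the supplementary material.

## 2 The LR Method for Autoregressions

### 2.1 Reduced and Full Models

The reduced model is (1). The full model adds a free parameter to the conditional mean of $y_{n+1}$.

Let $x_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$ and $\nu=n-d-1$. Regress $y_t$ on $x_t$ for $t\le n$. Let $\widehat y_{n+1}$ be the resulting forecast, and let $s^2$ be the residual sum of squares divided by $\nu$. Maximizing the two likelihoods gives
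$$
\Lambda_n=\Big(1+\frac{T^2}{\nu}\Big)^{-(n+1)/2},\qquad 
T=\frac{y_{n+1}-\widehat y_{n+1}}{\widehat{\mathrm{se}}},
$$
where
$$
\widehat{\mathrm{se}}^{\,2}=s^2\Big\{1+x_{n+1}^\top\Big(\sum_{t\le n}x_tx_t^\top\Big)^{-1}x_{n+1}\Big\}.
$$
When $k>1$, the conditional likelihood of the other coordinates has separate parameters and cancels from the ratio.

The signed log-LR statistic is an increasing function of $T$. Calibrating $T$ as if the regressors were nonrandom gives the interval
$$
\widehat y_{n+1}\pm t_{\nu,1-\alpha/2}\,\widehat{\mathrm{se}}, \tag{2}
$$
where $t_{\nu,\gamma}$ is the $\gamma$ quantile of the $t_\nu$ distribution.

### 2.2 A Geometric Form of the Statistic

Put $N=n+1$, $e_t=\varepsilon_{t1}/\sigma$, and $e=(e_1,\dots,e_N)$. Let $K\subset\mathbb R^N$ be the column space of the matrix with rows $x_1^\top,\dots,x_N^\top$. Let $P$ be the orthogonal projection onto $K$, and let $\iota_t$ be the $t$th coordinate vector. Because $T$ is the $t$ statistic for adding the regressor $\iota_N$,
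$$
T=\frac{\sqrt\nu\,\langle w,e\rangle}{\{\|e\|^2-\|Pe\|^2-\langle w,e\rangle^2\}^{1/2}},\qquad 
w=\frac{(I-P)\iota_N}{\|(I-P)\iota_N\|}. \tag{3}
$$
If $K$ were independent of $e$, then $T$ would have exactly the $t_\nu$ distribution.

## 3 Finite-Sample Results

Two informal examples show why the dependence between $K$ and $e$ can be harmless.

**Stable and Unit Roots:** The last row has small leverage, so $w$ is close to $\iota_N$. The numerator of (3) is then driven by $e_N$, which is independent of $K$.

**One Explosive Root:** Let $k=p=1$ and fix $\rho>1$. The lagged column is nearly proportional to $(\rho^t)$, and $w$ is close to the vector $v$ with
$$
v_N=\rho^{-1},\qquad v_{N-j}=-(1-\rho^{-2})\rho^{1-j},\quad j\ge1 .
$$
Adding a multiple of $v$ to the errors changes the lagged column, but almost exactly by a multiple of $(\rho^t)$. The space $K$ therefore hardly moves, and $\langle v,e\rangle$ takes over the role of $e_N$.

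The proof of Theorem 1 constructs such a direction for every configuration of roots. The bound involves one of two quantities. The first, defined for $k=1$, measures the intercept and initial values:
$$
\ell_1=\log\Big[n+1+\frac{|\mu|}{\sigma}+\Big(1+\sum_{j=1}^p|\beta_j|\Big)^{p+2}\sum_{j=0}^{p-1}\frac{|y_{-j}|}{\sigma}\Big].
$$
The second, defined for every $k$, measures growth:
$$
\ell_2=\log(n+1)+n\log\max(1,|\rho_1|,\dots,|\rho_d|).
$$

**Theorem 1.** *Suppose that (1) holds with Gaussian errors. Let either (i) $k=1$ and $\ell=\ell_1$, or (ii) $k\ge1$ and $\ell=\ell_2$. Put*
$$
\Delta=\frac{d^4(d+\ell)\,\ell}{n}.
$$
*There is an absolute constant $C$ such that the interval (2) satisfies*
$$
\sup_{0<\alpha<1}|\mathrm{CP}-(1-\alpha)|\le C\Delta .
$$
*For one-sided bounds,*
$$
\sup_x|\Pr(T\le x)-\Pr(t_\nu\le x)|\le C\sqrt\Delta .
$$

We give two consequences.

**A Scalar Series Started from Zero:** If the initial values vanish, then $\ell_1$ does not depend on the coefficients. When also $|\mu|\le n\sigma$,
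$$
\sup_{(\beta_1,\dots,\beta_p)\in\mathbb R^p}|\mathrm{CP}-(1-\alpha)|\le \frac{Cp^5(\log n)^2}{n}.
$$
In particular, the order may grow like $n^c$ for any $c<1/5$.

**Nonexplosive Vector Series:** If all roots have modulus at most one, then the coverage error is at most $Cd^5(\log n)^2/n$. This covers cointegration, seasonal roots, and any order of integration, with arbitrary initial values, intercept, and nonsingular $\Sigma$.

**Remark 1.** Theorem 1 concerns unconditional coverage. With a fixed explosive root, $\langle v,e\rangle$ includes past errors, so the conditional coverage given the data does not approach $1-\alpha$.

## 4 General Error Distributions

With an explosive root, $T$ is approximately a linear combination of several errors. If the errors are not normal, its distribution depends on the roots even in the limit. The following bootstrap accounts for this without classifying the roots.

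1. Fit the regression of Section 2.1, and keep the observed rows $x_1,\dots,x_{n+1}$.
2. Draw $e_1^*,\dots,e_{n+1}^*$ independently from the $n$ residuals.
3. Compute $T^*$ from (3), with $e^*$ in place of $e$ and with $P$ and $w$ unchanged. Set $T^*=0$ if the denominator vanishes.
4. Let $T^*_\gamma$ be the $\gamma$ quantile of the bootstrap distribution. Use $\widehat y_{n+1}+T^*_\gamma\,\widehat{\mathrm{se}}$ as the upper prediction bound at level $\gamma$.

**Theorem 2.** *Let $k=1$ and fix $p$. Suppose that the $e_t$ are iid from a fixed distribution with mean zero, variance one, a finite fourth moment, and a bounded density. If $L_n=o(\sqrt n)$, then for each $\gamma\in(0,1)$,*
$$
\sup\big|\Pr\big(y_{n+1}\le\widehat y_{n+1}+T^*_\gamma\,\widehat{\mathrm{se}}\big)-\gamma\big|\to0 ,
$$
*where the supremum is over all parameters and initial values with $\min(\ell_1,\ell_2)\le L_n$.*

The bounds at levels $\alpha/2$ and $1-\alpha/2$ together give an equal-tailed interval.

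## 5 How Far the Conditions Can Be Relaxed

For fixed $d$, the two-sided bound in Theorem 1 has order $\ell^2/n$. The next theorem shows that this order is attained.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and a sequence $L_n\ge40\log(n+1)$. Consider either of the following classes of Gaussian models with $\mu=0$:*

*(i) $k=1$, $p=2$, and $\max(\ell_1,\ell_2)\le L_n$;*

*(ii) $k=2$, $p=1$, $Y_0=0$, $\Sigma=I$, $A_1$ diagonal with distinct entries, and $\ell_2\le L_n$.*

*Each class contains a sequence of models for which the interval (2) satisfies*
$$
\liminf_{n\to\infty}\frac{1-\alpha-\mathrm{CP}}{\min(1,L_n^2/n)}>0 .
$$
*If $L_n/\sqrt n\to\infty$, then $\mathrm{CP}\to0$ along this sequence.*

By Theorems 1 and 3, the worst coverage error in either class has exact order $\min(1,L_n^2/n)$. The interval is uniformly asymptotically correct over the class if and only if $L_n=o(\sqrt n)$. Class (ii) also shows that Theorem 1(i) does not extend to two dimensions.

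**Remark 2.** In both examples, a combination of regressors cancels the leading exponential term and exposes a discounted sum of future errors. This is the source of the inconsistency studied by Phillips and Magdalinos (2013). Here the cancellation is slightly incomplete. The remaining term is concentrated near the end of the sample, where it turns a biased coefficient into a biased forecast.

## 6 Concluding Remarks

For one-step prediction in an autoregression, the lagged values can be treated as fixed regressors over the classes in Theorems 1 and 2. No preliminary test for unit or explosive roots is used to construct the interval.

Three questions remain. (a) We do not claim that the power of $d$ or the one-sided rate is optimal. For scalar series started from zero, the logarithmic factors may also be removable. (b) We have not treated longer forecast horizons, deterministic trends, or moving average terms. (c) Theorem 3 shows that a different procedure is needed for vector models with unrestricted roots.

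## Supplementary Material

## A Proof of Theoretical Results

### A.1 Preliminary Results

We take $\sigma=1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. An event is *likely* if its probability is at least $1-C/N$. The norm of a polynomial or power series is the Euclidean norm of its coefficients.

We first check that $T$ is defined almost surely. The determinant of the rows $x_1,\dots,x_{d+1}$ is a polynomial in the observations. Set $Y_{(i-1)p+1}$ equal to $\lambda$ times the $i$th coordinate vector for $i\le k$, and set the other observations to zero. The determinant then has leading term $\pm\lambda^d$, so the polynomial is not identically zero. Because the data have a density, these rows have full rank almost surely. Given the past, at most one value of $y_n$ then makes $s=0$.

Regard $\mathbb R^N$ as the subspace of square-summable sequences $(f_t)_{t\le N}$ that vanish for $t\le0$. Let $(Jf)_t=f_{t-1}$. We identify $f$ with $\sum_{j\ge0}f_{N-j}z^j$ in the Hardy space $H^2$. Then $J$ is the backward shift, and $\|g(J)\|\le\max_{|z|=1}|g(z)|$ for every polynomial $g$.

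Given $\tau>0$, call a root *fast* if $|\rho_i|\ge e^\tau$. With $a_i=1/\rho_i$, define
$$
B(z)=\pm\prod_{\rho_i\text{ fast}}\frac{z-a_i}{1-\bar a_iz},
$$
choosing the sign so that $B(0)>0$. This function has real coefficients and modulus one on the unit circle. Let $v$ be the corresponding sequence. Then $\|v\|=1$, $v_N>0$, and $\langle v,u\rangle=(B(J)u)_N$ for $u\in\mathbb R^N$. If no root is fast, then $B=1$ and $v=\iota_N$.

The first lemma approximates $B$ by a finite filter that removes all deterministic solutions of (1). It uses a polynomial with a prescribed zero, a problem of Halász whose extremal solution is given by Lachance, Saff, and Varga (1979). Related filters are used for signal recovery by Ostrovsky et al. (2016).

**Lemma 1.** *For each integer $r\ge1$, there is a real polynomial $g$ of degree at most $(d+1)r$ that is divisible by $(1-z)\varphi(z)$, satisfies $|g|\le1$ on the unit circle, and obeys*
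$$
\frac{g(0)}{B(0)}\ge e^{-3(d+1)/r-d\tau},\qquad \|g-B\|^2\le \frac{6(d+1)}r+2d\tau .
$$

*Proof.* For $|\theta|\le\pi$, let
$$
F(\theta)=1-\Big|\frac1{r+1}\sum_{j=0}^re^{ij\theta}\Big|^2,\qquad x=\frac{(r+1)|\theta|}\pi.
$$
For $x\le1$, the inequality $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ gives $F\ge x^2/4$. For $x>1$, summing the geometric series gives $F\ge1-x^{-2}$.

By the Fejér–Riesz theorem, $F(\theta)=|Q(e^{i\theta})|^2$ for a real polynomial $Q$ of degree $r$ with no zeros in the open disc and $Q(0)>0$. We have $Q(1)=0$ and $|Q|\le1$ on the disc. Also,
$$
-\log Q(0)=-\frac1{4\pi}\int_{-\pi}^{\pi}\log F\le\frac{2+2\log4}{2(r+1)}\le\frac3r .
$$

For each $\rho$ in the list $1,\rho_1,\dots,\rho_d$, take the factor
$$
Q(\rho z)\quad\text{if }|\rho|\le1,\qquad 
Q(\bar az)\frac{z-a}{1-\bar az}\quad\text{if }|\rho|>1,\ a=1/\rho .
$$
Each factor is a polynomial of degree at most $r$, is divisible by $1-\rho z$, and is bounded by one on the circle. Their product is real. Let $g$ be this product, with its sign chosen so that $g(0)>0$.

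The function $G=g/B$ is analytic and bounded by one in the disc, and $G(0)\ge Q(0)^{d+1}e^{-d\tau}$. Finally, $\|g-B\|^2=\|G-1\|^2\le2-2G(0)$. ∎

Let $W_t=\Sigma^{-1/2}\varepsilon_t$. Separate $Y_t$ into its mean and its random part, and apply the adjugate of $I-\sum A_jz^j$. This shows that $K$ is contained in the space $K'$ of vectors
$$
u=u_0+\varphi(J)^{-1}q(J)^\top W,\qquad u_0\in\mathcal S,\quad q\in\mathcal Q. \tag{4}
$$
Here the operators act on $\mathbb R^N$, and $\mathcal S$ and $\mathcal Q$ are nonrandom spaces.

- The space $\mathcal S$ has dimension at most $d+1$. Its elements satisfy $\{(1-J)\varphi(J)u_0\}_t=0$ for $t\ge d+2$.
- The space $\mathcal Q$ has dimension at most $d$. It consists of $\mathbb R^k$-valued polynomials of degree at most $d$ with $q(0)=0$.

**Lemma 2.** *Let $C_1$ be a sufficiently large absolute constant, and suppose that $r=\lfloor N/\{C_1d(d+\log N)\}\rfloor\ge1$. Take $g$ from Lemma 1 and write $\tilde q=(g/\varphi)q$. On a likely event, every vector (4) satisfies $\|u\|^2\ge N\|\tilde q\|^2/4$, and*
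$$
\|Pv\|^2\le C\Big\{\frac{d^2(d+\log N)}N+d\tau\Big\}.
$$

*Proof.* Put $m=(d+1)(r+1)$, so that
$$
m\le \frac{4N}{C_1(d+\log N)}\le \frac N2 .
$$
The polynomial $\tilde q$ has degree less than $m$. For $t>N/2$, the filter removes $u_0$, and therefore
$$
(g(J)u)_t=(\tilde q(J)^\top W)_t=a^\top Z_t .
$$
Here $a$ is the coordinate vector of $\tilde q$ in an orthonormal basis of $(g/\varphi)\mathcal Q$. The $Z_t$ form a stationary Gaussian sequence with identity covariance.

For $\|a\|=1$, the sum $\sum_{t>N/2}(a^\top Z_t)^2$ is a nonnegative quadratic form in standard normal variables. Its matrix has trace $N'=\lceil N/2\rceil$ and operator norm at most $\max_{|z|=1}\|\tilde q(z)\|^2\le m$. Such a form differs from $N'$ by more than $N'/4$ with probability at most $2e^{-cN/m}$ (Laurent and Massart, 2000, Lemma 1).

Apply this bound on a $1/4$-net of the unit sphere with at most $9^d$ points. For large $C_1$, it follows that
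$$
\sum_{t>N/2}Z_tZ_t^\top\succeq (N/4)I
$$
on a likely event. The event $\|Z_N\|^2\le C(d+\log N)$ is also likely.

Because $\|g(J)\|\le1$, we obtain $\|u\|^2\ge N\|a\|^2/4$, which is the first claim. It also gives
$$
|\langle v,u\rangle|\le\|B-g\|\,\|u\|+|a^\top Z_N|
\le\big(\|B-g\|+2\|Z_N\|/\sqrt N\big)\|u\| .
$$
Taking the supremum over unit vectors in $K$ and using Lemma 1 proves the second claim. ∎

**Lemma 3.** *Let $X$ be an $N\times j$ matrix whose $t$th row is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$, and fix $M\ge2$. Outside an event of probability $1/N$, if all singular values of $X$ lie in $[M^{-1},M]$, then the projection of $e$ onto its column space has squared norm at most $C(j\log M+\log N)$.*

*Proof.* For predictable rows, conditionally standard normal errors, and fixed $\lambda>0$, Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) gives
$$
e^\top X(X^\top X+\lambda I)^{-1}X^\top e\le\log\det(I+X^\top X/\lambda)+2\log N \tag{5}
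$$
with probability at least $1-1/N$. Take $\lambda=M^{-2}$ and use $X^\top X+\lambda I\preceq2X^\top X$. ∎

### A.2 Proof of Theorem 1

We may assume that $\Delta\le c_0$ for a small absolute constant $c_0$, because otherwise the theorem holds by enlarging $C$. The next lemma is the main step.

**Lemma 4.** *In either case of Theorem 1, there are a nonrandom unit vector $\bar v\in\mathbb R^N$ and a random orthogonal projection $P^\circ$ with the following properties. If $\zeta=\langle\bar v,e\rangle$ and $e^\circ=e-\zeta\bar v$, then $(e^\circ,P^\circ)$ is independent of $\zeta$. On a likely event,*

*(a) $\|P\bar v\|^2\le Cd^2(d+\ell)/N$ and $\|Pe\|^2\le Cd^2\ell$;*

*(b) $w$ is within $N^{-5}$ of $(I-P)\bar v/\|(I-P)\bar v\|$;*

*(c) $\|P-P^\circ\|\le N^{-5}$.*

*Proof in case (ii).* Take $\tau=\ell/n$, so that no root is fast. Let $\bar v=\iota_N$ and $P^\circ=P$. Independence, (b), and (c) are immediate. Lemma 2 gives the first part of (a).

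For the second part, recall that the Mahler measure $\mathcal M(f)$ of a polynomial is the geometric mean of $|f|$ on the unit circle. It is multiplicative and satisfies $|f(0)|\le\mathcal M(f)\le\|f\|$. The absolute coefficients of $f$ sum to at most $2^{\deg f}\mathcal M(f)$.

Lemma 1 gives $\mathcal M(g/\varphi)\ge g(0)\ge1/2$. Thus, for each component $q_i$ of $q$, the absolute coefficients sum to at most $2^{d+1}\|\tilde q_i\|$. Moreover, on $\mathbb R^N$,
$$
\|\varphi(J)^{-1}\|\le\prod_i\|(1-\rho_iJ)^{-1}\|\le e^{d\ell}.
$$
On the likely event $\sum_t\|W_t\|^2\le kN^2$, the second term in (4) therefore has norm at most $e^{Cd\ell}\|\tilde q\|$.

Lemma 2 now gives $\|\tilde q\|\le\|u\|$ and $\|u_0\|\le e^{Cd\ell}\|u\|$. Hence the map $(u_0,\tilde q)\mapsto u$ has all its singular values in $[e^{-Cd\ell},e^{Cd\ell}]$. Its rows are predictable because $q(0)=0$. Lemma 3 and $K\subset K'$ complete (a). ∎

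*Proof in case (i).* Here $d=p$. Take $\tau=C_2p\ell/N$, where $C_2$ is a large absolute constant. We choose $c_0$ after $C_2$, so that $\tau\le1$.

**Step 1: the fast solutions.** Let $\mathcal E$ be the space of real sequences in $H^2\ominus BH^2$. We use standard facts about this space (Garcia, Mashreghi, and Ross, 2016). It consists of the solutions of
$$
\prod_{\rho_i\text{ fast}}(1-\rho_iJ)f=0 .
$$
Its complexification has the orthonormal basis
$$
\frac{(1-|a_j|^2)^{1/2}}{1-\bar a_jz}\prod_{i<j}\frac{z-a_i}{1-\bar a_iz},
$$
indexed by the fast roots. Both $JB$ and $1-B(0)B$ are orthogonal to $BH^2$. Therefore
$$
J\mathcal E\subset\mathcal E,\qquad Jv\in\mathcal E,\qquad v-\iota_N/v_N\in\mathcal E. \tag{6}
$$

On $|z|=e^{\tau/2}$, each factor in these basis functions and in $B$ has modulus at most $12/\tau\le N$. By Cauchy's estimate, their $j$th coefficients are at most $N^pe^{-\tau j/2}$ in modulus. Thus, for $f\in\mathcal E$ and for $f=v$,
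$$
\|(f_t)_{t\le N/2}\|\le\epsilon\|f\|,\qquad \epsilon=N^{p+1}e^{-\tau N/4}. \tag{7}
$$

Call a quantity *negligible* if it is at most $\epsilon e^{Cp\ell}$, with $C$ not depending on $C_2$. By taking $C_2$ large, we make every negligible quantity below smaller than $N^{-5}$. Let $\bar v$ be the restriction of $v$ to $t>N/2$, rescaled to have norm one. Then $\|v-\bar v\|$ is negligible.

**Step 2: coordinates for the regressors.** Write $1/\varphi(z)=\sum\psi_jz^j$, with $\psi_j=0$ for $j<0$. Associate with $b\in\mathbb R^p$ the vector $h_t=\sum_jb_j\psi_{t-1-j}$. These vectors form the $p$-dimensional space
$$
\mathcal H=\Big\{h\in\mathbb R^N:h_1=0,\ \ h_t=\sum_j\beta_jh_{t-j}\text{ for }t\ge p+2\Big\}.
$$
Solving (1) gives $(\sum_jb_jy_{t-j})_{t=1}^N=D_eh+Rh$, where
$$
D_e=\sum_{j=1}^N(\mu+e_j)J^{j-1},\qquad (Rh)_t=\sum_{i=0}^{p-1}c_ih_{t+i+1}\quad(1\le t\le N).
$$
In the last formula, $h$ is continued beyond $N$ by its recursion, and $c_i=y_{-i}-\sum_{j=1}^{p-1-i}\beta_jy_{-i-j}$.

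Each continuation step multiplies the norm of $h$ by at most $1+\sum|\beta_j|$. There are $p+1$ steps from $n$ to $N+p$, and $\sum|c_i|\le(1+\sum|\beta_j|)\sum|y_{-i}|$. Consequently,
$$
\|Rh\|\le\kappa\,\|(h_t)_{t\le n}\|,\qquad \kappa=e^\ell-N-|\mu|. \tag{8}
$$

On $\mathcal G=\mathbb R\iota_1\oplus\mathcal H$, define a linear map by $X_e\iota_1=(1,\dots,1)$ and $X_eh=D_eh+Rh$. Its range is $K$. On the likely event $\|e\|\le N$, both $\|D_e\|$ and $\|X_e\|$ are at most $e^{2\ell}$.

**Step 3: the smallest singular value.** Compose $X_e$ with the orthogonal projection onto $\mathcal G$. In an orthonormal basis beginning with $\iota_1$, the resulting matrix is
$$
e_1\operatorname{diag}(0,I_p)+M_0,
$$
where $M_0$ does not involve $e_1$ and has upper left entry one. Its determinant is therefore a monic polynomial of degree $p$ in $e_1$, whatever the coefficients are.

Condition on the other errors. Because $e_1$ has a bounded density, it is likely to be at distance at least $N^{-2}$ from every zero of this polynomial and from $-\mu$. The determinant then has modulus at least $N^{-2p}$. Dividing by $\|X_e\|^p$ gives
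$$
\|X_ex\|\ge e^{-4p\ell}\|x\|\quad(x\in\mathcal G),\qquad |\mu+e_1|\ge N^{-2}. \tag{9}
$$

Since $\bar v_1=0$, the first coordinate of $e^\circ$ is $e_1$ and is independent of its other coordinates. Also, $\|e^\circ\|\le\|e\|$. The same argument therefore gives (9) for $X_{e^\circ}$.

The rows of $X_e$ are predictable, so Lemmas 2 and 3 now prove (a). We work on the intersection of these likely events.

**Step 4: $K$ nearly contains $\mathcal E$.** We use the following fact. If two subspaces have the same finite dimension, and every unit vector of the first is within $\epsilon'$ of the second, then their orthogonal projections differ in norm by at most $\epsilon'$.

Write $f^\flat$ for the restriction of $f$ to $t\ge2$. Let $f\in\mathcal E$ be a unit vector, so that $f^\flat\in\mathcal H$. By (6) and (7), $D_ef^\flat$ is at negligible distance from $D_ef\in\mathcal E$. The vector $Rf^\flat$ is the restriction to $t\ge1$ of an element of $\mathcal E$, because forward shifts preserve the recursion defining $\mathcal E$. By (7) and (8), its distance from that element is negligible.

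Thus $X_ef^\flat$ is at negligible distance from $\mathcal E$, while its norm is at least $e^{-4p\ell}/2$. The subspace $\{X_ef^\flat:f\in\mathcal E\}$ of $K$ has the same dimension as $\mathcal E$. Hence
$$
\sup_{f\in\mathcal E,\ \|f\|\le1}\operatorname{dist}(f,K)\quad\text{is negligible}. \tag{10}
$$

**Step 5: proof of (b).** Let $f=v-\iota_N/v_N\in\mathcal E$. Its norm can be arbitrarily large, so (10) is not enough. Since $J\iota_N=0$,
$$
X_ef^\flat=(\mu+e_1)f+\sum_{j=2}^N(\mu+e_j)J^{j-1}v+D_e(v^\flat-v)+Rf^\flat .
$$
The left side belongs to $K$. On the right, the second term belongs to $\mathcal E$ and has norm at most $e^{2\ell}$. The third term is negligible. Because $f$ agrees with $v$ for $t\le n$, (8) bounds the last term by $\kappa$. As in Step 4, that term is at negligible distance from $\mathcal E$.

It follows from (9) and (10) that $\operatorname{dist}(f,K)$ is negligible. Therefore $(I-P)\bar v$ differs negligibly from $(I-P)\iota_N/v_N$. We have $v_N>0$, and (a) gives $\|(I-P)\bar v\|\ge1/2$. Normalizing the two vectors proves (b).

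**Step 6: proof of (c).** Let $P^\circ$ be the projection onto the range of $X_{e^\circ}$. It is a function of $e^\circ$, which is independent of $\zeta$ by normality. For $h\in\mathcal H$, commutativity of convolution and $h_1=0$ give
$$
X_eh-X_{e^\circ}h=\zeta\sum_{j=1}^N\bar v_jJ^{j-1}h=\zeta\sum_{j=2}^Nh_jJ^{j-1}\bar v .
$$
For $\|h\|\le1$, replacing $\bar v$ by $v$ changes the last expression negligibly. By (6), it then becomes an element of $\mathcal E$ of norm at most $N^{3/2}$.

By (10), $X_{e^\circ}x$ is therefore at negligible distance from $K$ for every unit $x\in\mathcal G$. Both ranges have dimension $p+1$. Inequality (9) for $X_{e^\circ}$ and the fact in Step 4 give (c). ∎

*Completion of the proof of Theorem 1.* Put
$$
a=\|(I-P^\circ)\bar v\|,\qquad w^\circ=\frac{(I-P^\circ)\bar v}{a},\qquad b=-\frac{\langle P^\circ\bar v,e^\circ\rangle}{a}.
$$
Then $\langle w^\circ,e\rangle=a\zeta+b$. Define $s_\circ$ by
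$$
\nu s_\circ^2=\|e\|^2-\|P^\circ e\|^2-(a\zeta+b)^2 .
$$
This is the squared distance from $e$, and hence from $e^\circ$, to $\operatorname{range}(P^\circ)+\mathbb R\bar v$. Thus $(a,b,s_\circ)$ is independent of $\zeta\sim\mathrm{Norm}(0,1)$. If $a=0$ or $s_\circ=0$, replace the triple by $(1,0,1)$. Let $T^\circ=(a\zeta+b)/s_\circ$.

Put $s_1^2=\nu^{-1}\sum_{t\le\nu}e_t^2$. The events
$$
s_1^2\ge\tfrac12,\qquad \|e\|\le N,\qquad \zeta^2+\sum_{t>\nu}e_t^2\le C(d+\log N)
$$
are likely. On their intersection with the event of Lemma 4,
$$
\frac{b^2}{a^2}\le C\|P^\circ\bar v\|^2(\|P^\circ e\|^2+\zeta^2)\le C\Delta,\qquad 
\Big|\log\frac{s_\circ}{as_1}\Big|\le C\Delta. \tag{11}
$$
On the same event, (3) and parts (b) and (c) of Lemma 4 give $|T-T^\circ|\le C/N$.

Let $\Phi$ be the standard normal cdf, and put $u=xs_\circ/a$. Conditionally on $(a,b,s_\circ)$, the event $T^\circ\le x$ has probability $\Phi(u-b/a)$. For $x\ge0$, the event $|T^\circ|\le x$ has probability
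$$
\Phi(u-b/a)+\Phi(u+b/a)-1 .
$$
For all real $u,y$ and all $\lambda>0$,
$$
|\Phi(u-y)-\Phi(u)|\le|y|,\qquad |\Phi(u-y)+\Phi(u+y)-2\Phi(u)|\le y^2,
$$
and
$$
|\Phi(\lambda u)-\Phi(u)|\le|\log\lambda| . \tag{12}
$$
Because $\mathrm E\,\Phi(xs_1)=\Pr(t_\nu\le x)$, these inequalities and (11) prove both bounds for $T^\circ$. They pass to $T$ because the $t_\nu$ densities are uniformly bounded and $1/N\le\Delta$. ∎

### A.3 Proof of Theorem 2

It suffices to consider an arbitrary sequence of models with $\ell=\min(\ell_1,\ell_2)=o(\sqrt n)$. In the proofs of Lemma 4(a) and (b), normality entered only through Lemmas 2 and 3. Step 3 needs only a bounded density. We replace those two lemmas by statements in probability.

In Lemma 2, the quadratic form has variance $O(Nm)=o(N^2)$, because the fourth moment is finite. Since $p$ is fixed, the lower bound on $\sum Z_tZ_t^\top$ holds with probability tending to one. Also, $\|Z_N\|=O_p(1)$.

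For Lemma 3, we use the argument of Lai and Wei (1982). Let $X_t^\top$ be the rows of $X$, and put
$$
V_t=\lambda I+\sum_{j\le t}X_jX_j^\top,\qquad S_t=\sum_{j\le t}X_je_t .
$$
Given the past, the expected increment of $S_t^\top V_t^{-1}S_t$ is at most
$$
X_t^\top V_t^{-1}X_t\le\log(\det V_t/\det V_{t-1}).
$$
The left side of (5) therefore has expectation at most $\mathrm E\log\det(I+X^\top X/\lambda)$. In both applications, $\mathrm E\|X\|^2$ and $1/\lambda$ are $e^{O(\ell)}$. Jensen's inequality shows that this expectation is $O(\ell)$.

We conclude that $\|P\bar v\|^2=O_p(\ell/N)$ and $\|Pe\|^2=O_p(\ell)$, and that Lemma 4(b) holds with probability tending to one. In particular, $\langle P\bar v,e\rangle=O_p(\ell/\sqrt N)=o_p(1)$. Equation (3) gives
$$
\|w-\bar v\|=o_p(1),\qquad T=\langle\bar v,e\rangle+o_p(1). \tag{13}
$$

For the bootstrap, we use a coupling as in Freedman (1981). The residuals have mean zero. Their squared distance from $(e_1,\dots,e_n)$ is at most $\|Pe\|^2+\langle w,e\rangle^2=o_p(n)$. Their empirical distribution therefore converges in probability to the error distribution in quadratic Wasserstein distance.

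Conditionally on the data, we can thus take iid pairs $(e_t^*,\tilde e_t)$ such that $\tilde e_t$ has the true error distribution and $\mathrm E_*(e_t^*-\tilde e_t)^2=o_p(1)$. Then
$$
\mathrm E_*\{\langle w,e^*\rangle-\langle\bar v,\tilde e\rangle\}^2\le2\mathrm E_*(e_1^*-\tilde e_1)^2+2\|w-\bar v\|^2=o_p(1).
$$
Also, $\|e^*\|^2/N\to1$ in probability, and $\mathrm E_*(\|Pe^*\|^2+\langle w,e^*\rangle^2)=O_p(1)$. Hence $T^*-\langle\bar v,\tilde e\rangle\to0$ in probability.

Let $H_n$ be the nonrandom cdf of $\langle\bar v,e\rangle$. If independent variables have densities bounded by $M$, then every linear combination with a unit coefficient vector has density bounded by $\sqrt2M$ (Rudelson and Vershynin, 2015). The functions $H_n$ are therefore uniformly Lipschitz.

By (13) and the coupling, the cdf of $T$ and the bootstrap cdf of $T^*$ both approach $H_n$ in supremum norm, the latter in probability. For any small $\epsilon>0$, the quantile $T_\gamma^*$ consequently lies between the $\gamma-\epsilon$ and $\gamma+\epsilon$ quantiles of $H_n$ with probability tending to one. Thus $\Pr(T\le T^*_\gamma)\to\gamma$. ∎

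### A.4 Proof of Theorem 3

Let $\delta=\min(L_n,N^{2/3})/(2N)$ and $\rho=e^\delta$. Then $\delta\to0$, and $N\delta\ge20\log N$ for large $n$. Extend the errors to all $t\ge1$, and define
$$
\xi_t=(1-\rho^{-2})^{1/2}\sum_{j\ge0}\rho^{-j}e_{t+j},\qquad f_t=\sqrt\delta\,\rho^{t-N},\qquad h_t=\delta(t-N)f_t .
$$
The sequence $\xi$ is stationary with variance one, and its covariance matrix has norm $O(1/\delta)$. With $\omega=(\rho^2-1)^{-1/2}$, the solution of $S_t=\rho S_{t-1}+e_t$, $S_0=0$, satisfies
$$
S_{t-1}=\omega(\rho^{t-1}\xi_1-\xi_t). \tag{14}
$$

**Step 1: the models.** We construct models in which $K$ is spanned, up to errors of norm $O_p(N^{-10})$, by
$$
\mathbf 1,\qquad f,\qquad u=\xi+U\xi^\dagger+\sqrt N\,Vh. \tag{15}
$$
Here $U$, $V$, and $1/V$ are $O_p(1)$. The sequence $\xi^\dagger$ is centered and independent of $e$. It has unit variances and covariance norm $O(1/\delta)$.

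*Class (i).* Take $\varphi(z)=(1-\rho z)^2$, $y_0=M$, and $y_{-1}=M/\rho$, where
$$
M=\omega\rho^n\delta^{-3/2}N^{-1/2}.
$$
For large $n$, we have $N^{19}\le M\le N^{3/2}e^{N\delta}$. Hence $\max(\ell_1,\ell_2)\le2N\delta\le L_n$.

Since $y_t-\rho y_{t-1}=S_t$, the space $K$ is spanned by $\mathbf 1$, $(y_{t-1})$, and $(S_{t-1})$. Summing (14) gives
$$
y_{t-1}=\rho^{t-1}\{M'+(t-N)\omega\xi_1\}+R_{t-1},
$$
where $R_t=\omega\sum_{j\ge1}\rho^{-j}\xi_{t+j+1}$ and $M'=M+n\omega\xi_1-R_0$. Each $R_t$ has standard deviation at most $N^{3/2}$, so $M'/M=1+O_p(N^{-17})$.

It follows that $\sqrt\delta\,(y_{t-1})/(M'\rho^n)$ approximates $f$ as required. Moreover,
$$
\frac{\xi_1y_{t-1}}{M'}-\frac{S_{t-1}}\omega=\xi_t+\sqrt N\,\xi_1^2\frac M{M'}h_t+\frac{\xi_1R_{t-1}}{M'} .
$$
This gives (15) with $U=0$ and $V=\xi_1^2$.

*Class (ii).* Let $y_t=S_t$. Let the second coordinate $y_t^\dagger$ be an independent first-order series, started from zero, with root $\rho e^\theta$, where
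$$
\theta=\sqrt N\delta^{3/2}\rho^{-n}\le N^{-19}.
$$
Then $\ell_2\le L_n$ for large $n$. Define $\xi^\dagger$ and $\omega^\dagger$ for the second series as in (14).

The vector $\sqrt\delta\,(y_{t-1})/(\omega\xi_1\rho^n)$ approximates $f$ as required. With $U=-\xi_1e^{-\theta n}/\xi_1^\dagger$,
$$
-\frac{Uy^\dagger_{t-1}}{\omega^\dagger}-\frac{y_{t-1}}\omega=\xi_t+U\xi_t^\dagger+\xi_1\rho^{t-1}\{e^{\theta(t-N)}-1\}.
$$
The last term is $\sqrt N\xi_1h_t\{1+O(N\theta)\}$. This gives (15) with $V=\xi_1$.

**Step 2: the forecast bias.** Let $P_1$ be the projection onto the span of $\mathbf 1$ and $f$. Summing geometric series gives
$$
\|f\|^2\to\tfrac12,\qquad\langle f,h\rangle\to-\tfrac14,\qquad\|h\|=O(1).
$$
The inner products of $f$ and $h$ with $\mathbf 1/\sqrt N$ tend to zero. Therefore $\|P_1\iota_N\|^2=O(\delta)$ and $(h-P_1h)_N\sim\sqrt\delta/2$.

Put $\tilde u=(I-P_1)u$. Then
$$
\|\tilde u\|^2\le\|u\|^2=O_p(N),\qquad \tilde u_N=V\sqrt{N\delta}\,\{\tfrac12+o(1)\}+O_p(1).
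$$
The second statement uses the bounds on $\|P_1\iota_N\|$ and on the covariance norms.

Separating the diagonal terms gives
$$
\langle\xi,e\rangle=(1-\rho^{-2})^{1/2}\|e\|^2+O_p(\sqrt N).
$$
Each of $\langle\xi^\dagger,e\rangle$, $\sqrt N\langle h,e\rangle$, and $\langle u,P_1e\rangle$ is $O_p(\sqrt N)$. Since $N\delta\to\infty$, we obtain $\langle\tilde u,e\rangle=N\sqrt{2\delta}\{1+o_p(1)\}$.

Because $\|\tilde u\|\ge|\tilde u_N|\to\infty$ in probability, the matrix with columns (15) has inverse smallest singular value $O_p(\sqrt N)$. The approximation errors in Step 1 therefore change the projection by $O_p(N^{-9})$. Hence
$$
(Pe)_N=\frac{\langle\tilde u,e\rangle\,\tilde u_N}{\|\tilde u\|^2}+O_p(\sqrt\delta),
\qquad\text{and so}\qquad 
\frac{\delta\sqrt N}{|(Pe)_N|}=O_p(1). \tag{16}
$$

**Step 3: the coverage probability.** Let $s_2^2=\nu^{-1}\sum_{t\le n}e_t^2$, so that $s\le s_2$. By (3),
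$$
|T|\ge|e_N-(Pe)_N|/s_2 .
$$
If $L_n/\sqrt n\to\infty$, then $\delta\sqrt N\to\infty$. Equation (16) then gives $|T|\to\infty$ in probability, and $\mathrm{CP}\to0$.

For the general lower bound, put
$$
\eta=\|P\iota_N\|^2,\qquad b=-\frac{(Pe)_N-\eta e_N}{1-\eta}.
$$
Both quantities are determined by the first $n$ errors, and $T=\sqrt{1-\eta}\,(e_N+b)/s$. No root is fast when $\tau=2\delta$, so Lemma 2 gives $\mathrm E\eta=O(\delta)$. By (16), there is $c'>0$ such that $|b|\ge c'\delta\sqrt N$ with probability at least $1/2$ for all large $n$.

Let $\Psi(x,b)=\Phi(x-b)+\Phi(x+b)-1$ and $x_*=t_{\nu,1-\alpha/2}\,s_2/\sqrt{1-\eta}$. Conditioning on the past gives $\mathrm{CP}\le\mathrm E\,\Psi(x_*,b)$.

For $x>0$, the difference $\Psi(x,0)-\Psi(x,b)$ is nonnegative. On each compact set of positive $x$, it is at least a positive constant times $\min(1,b^2)$. Also, $x_*\to\Phi^{-1}(1-\alpha/2)$ in probability.

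With $s_1$ as in Section A.2, we have $\mathrm E\log(s_2/s_1)=O(1/n)$. Using (12) when $\eta\le1/2$, and the bound $\Psi\le1$ otherwise, gives $\mathrm E\,\Psi(x_*,0)\le1-\alpha+O(\delta)$. Thus, for some $c''>0$ and all large $n$,
$$
\mathrm{CP}\le1-\alpha+O(\delta)-c''\min(1,N\delta^2).
$$
Finally, $\delta=o\{\min(1,N\delta^2)\}$, and $\min(1,N\delta^2)$ has the same order as $\min(1,L_n^2/n)$. ∎
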